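# The Last Dissenters under Doubly Stochastic Pairwise Interactions: Limit Shapes and Agreement Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a model of Dagès and Bruckstein, $N$ agents hold opinions in $\mathbb R^D$, and at each step two random agents move independently to uniform points of the segment joining them. The convex hull of the opinions shrinks to a point, and we ask what it looks like as it does so. We fix $D$, let $N\to\infty$, and sample the initial opinions from a compactly supported law with nonsingular covariance. After $\tau N\ln N$ interactions, with $\frac12<\tau<4$, the rescaled hull converges to the convex hull of a Poisson process with a power-law intensity. The index of this law decreases with $\tau$ and freezes at $3$ when $\tau=4$. From then on the limit is a linear image of one isotropic random polytope. Once the hull is normalised by the current covariance, this polytope is the limit from every nondegenerate initial state, at all times beyond a constant multiple of $N\ln N$. We deduce limit laws for the $\varepsilon$-agreement time, with a phase transition at $\varepsilon=1/N$. For $\varepsilon=N^{-a}$, its mean is asymptotic to $\big(\sqrt a+\sqrt{(1+a)/2}\big)^2N\ln N$ if $0<a\le1$, and to $(1+3a)N\ln N$ if $a\ge1$.

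## 1. Introduction

Take $N$ identical agents, each holding an opinion on $D$ topics, so that its state is a point of $\mathbb R^D$. The agents meet in random pairs and compromise. In the doubly stochastic model of Dagès and Bruckstein [11] the compromise is itself random: each of the two agents picks a uniform point between the two old opinions.

No agent ever leaves the convex hull of the current opinions. The hulls are therefore nested, and they shrink to a consensus point. The population has reached $\varepsilon$-agreement when the diameter of the hull is at most $\varepsilon$.

Such systems are usually analysed through the variance of the opinions, which describes a typical agent. The hull, however, is spanned by the few agents who lag furthest behind. In this paper we ask where these last dissenters are, that is, what shape the hull takes while it collapses. The answer also determines the asymptotic law of the agreement time.

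## 2. An overview of previous results

Dagès and Bruckstein [11] showed that the expected variance is multiplied by $1-\frac{2N+1}{3N(N-1)}$ at each step. For opinions in a fixed cube, they deduced that the $\varepsilon$-agreement time satisfies
$$\mathbb E\,T_\varepsilon\le \tfrac32N\ln(DN/\varepsilon^2)+O(N).\tag{2.1}$$
In their one-dimensional simulations the coefficient of $N\ln(1/\varepsilon)$ is close to $3$, but the fitted coefficient of $N\ln N$ is $0.89$. They do not study the shape of the hull.

Second moment bounds are also classical for gossip algorithms, in which both agents adopt the midpoint [5]. For that rule on the complete graph, Chatterjee, Diaconis, Sly and Zhang [8] proved a cutoff in the $\ell^1$ distance. Caputo, Quattropani and Sau [7] extended it to several families of random exchange rules. These theorems concern the bulk of an initially concentrated mass. The time needed for the range of random initial opinions to become small was bounded on general graphs by Elboim, Peres and Peretz [12] and by Zuo [17], up to constants or logarithmic factors. Crane and Volkov [10] describe the asymptotic geometry of vector opinions in a synchronous Gaussian model. We know of no earlier limit theorem for the hull or the range under pairwise compromise.

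For $N=\infty$ the model becomes a kinetic equation of inelastic Maxwell type. Ben-Naim and Krapivsky [3] found that the moments of such equations decay on different scales. Baldassarri, Marini Bettolo Marconi and Puglisi [1] found the self-similar density $\frac2\pi(1+y^2)^{-2}$. Convergence to self-similar profiles has been proved by Fourier contraction [16], an argument we borrow, and through branching random walks [2, 6]. These results do not locate the extremes of the finite system. At the relevant times the influence of one agent has typically spread through the whole population, so its history is far from a tree.

We use several other known ideas. The spine decomposition is as in [15], and our constant $\theta_p$ is the analogue of a large deviation constant of Chauvin and Rouault [9]. Obtaining Poisson statistics by conditioning on an earlier generation is standard for branching Brownian motion, see [4]. Our computation of a tail constant from a moment balance is close in spirit to Goldie's implicit renewal theory [13]. Hulls of isotropic power-law Poisson processes are studied in [14].

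## 3. Brief overview of results

The opinions after $k$ steps are $x_1^k,\dots,x_N^k\in\mathbb R^D$. One step is as follows:

1. an ordered pair $i\ne j$ is drawn uniformly, together with independent uniform variables $U,V\in[0,1]$;
2. the opinions $x_i,x_j$ are replaced by $Ux_i+(1-U)x_j$ and $Vx_i+(1-V)x_j$.

Let $K_k$ be the convex hull of the opinions and $\Sigma_k$ their empirical covariance matrix. Let $x_\infty$ be the consensus point, which exists almost surely [11], and let $T_\varepsilon=\min\{k:\operatorname{diam}K_k\le\varepsilon\}$. All limits are taken as $N\to\infty$ with $D$ fixed. For random compact sets, $\Rightarrow$ denotes convergence in law in the Hausdorff metric.

**Assumption (A).** The initial opinions are deterministic and lie in the support of a compactly supported law $\nu$ with nonsingular covariance $\Sigma_\nu$. Their empirical measure converges weakly to $\nu$.

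Independent samples from $\nu$ satisfy (A) almost surely, so the results apply to them by conditioning. We translate $\nu$ to have mean zero.

For a measure $\Lambda$ on $\mathbb R^D\setminus\{0\}$, let $\operatorname{Hull}(\Lambda)$ be the closed convex hull of the origin and a Poisson process of intensity $\Lambda$. The main results are the following.

- **Early case (Proposition 6.1).** Under (A), if $k\sim\tau N\ln N$ with $\tau<\frac12$, then $K_k$ still approaches the convex hull of the support of $\nu$.

- **Intermediate case (Theorem 6.3).** Under (A), if $\frac12<\tau<4$, the rescaled hull converges to a Poisson polytope. The radial intensity is $\lambda^{-p-1}d\lambda$, where $p>3$ solves $2\tau(p^2-2p-1)=(p+1)^2$. The angular part depends on $\nu$.

- **Frozen case (Theorems 7.3 and 7.4).** Under (A), the index freezes at $3$ in a window of width $N\sqrt{\ln N}$ around $4N\ln N$. The limit becomes a linear image of
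$$\mathcal K_*=\operatorname{Hull}(\theta_3\Lambda_*),\qquad \Lambda_*(dy)=\frac{2\,\Gamma(\frac{D+3}2)}{\pi^{(D+1)/2}}\,\frac{dy}{|y|^{D+3}},$$
where $\theta_3\in(0,1]$ is an absolute constant. For another absolute constant $A_0$, we have $N^{-1/3}\Sigma_k^{-1/2}(K_k-x_\infty)\Rightarrow\mathcal K_*$ whenever $\Sigma_0$ is nonsingular and $k\ge A_0N\ln N$.

- **Agreement time (Theorem 8.1 and Corollary 8.2).** Under (A), for $\varepsilon=N^{-a}$ with $a>0$, we find the limit law of $T_\varepsilon$ in a window of width $N$. For fixed $\varepsilon<\operatorname{diam}\operatorname{supp}\nu$ we obtain $\mathbb E\,T_\varepsilon\sim\frac12N\ln N$, one third of (2.1).

## 4. The bulk of the population

In the proofs, interactions occur at the times of a Poisson process of rate $N$, so that each agent interacts at rate $2$. We write $x_i(v)$, $K(v)$, $\Sigma(v)$ for the state at time $v$, and $\mathcal L$ for the generator. Constants $c,C>0$ do not depend on $N$ or on time, and they are locally uniform in the exponents. Estimates are meant for large $N$.

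Let $\bar x$ be the mean opinion, and put
$$y_i=x_i-\bar x,\qquad \mu=\frac1N\sum_i\delta_{y_i},\qquad M_q=\frac1N\sum_i|y_i|^q.$$
An interaction acts on the $y_l$ in two stages. First the pair is updated, which gives a configuration $\tilde y$. Then every agent is shifted by $-\delta$, where
$$\delta=(U+V-1)(y_i-y_j)/N.$$

Apply the variance identity of [11] to each linear functional of the opinions. It shows that $e^{\alpha v}\Sigma(v)$ is a martingale, where $\alpha=\frac23+\frac1{N-1}$. The mean is a martingale with jumps $\delta$, so Doob's inequality gives
$$\mathbb E\sup_{w\ge v}|\bar x(w)-\bar x(v)|^2\le CN^{-1}e^{-2v/3}M_2(0).\tag{4.1}$$

**Definition 4.1.** Put
$$\Phi(z)=\frac4{z+1}-2,\qquad \Psi(z)=\Phi(z)+\frac z3=\frac{(z-2)(z-3)}{3(z+1)}.$$
Let $H\in C^2(\mathbb R^D;\mathbb C)$ be positively homogeneous of degree $z$, with $q=\Re z\ge\frac52$. Set $\|H\|=\max_{n\le2}\sup_{|y|=1}|\nabla^nH(y)|$ and
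$$R_H(a,b)=H(a+b)-H(a)-H(b)-\nabla H(a)\cdot b-\nabla H(b)\cdot a,$$
$$Q_H(\mu)=2\iint\!\int_0^1R_H(ua,(1-u)b)\,du\,\mu(da)\,\mu(db).$$
The *source term* is $S_H=\mathcal L\,\mu(H)-\Phi(z)\mu(H)$.

**Proposition 4.2.** *We have $|S_H-Q_H(\mu)|\le C\|H\|M_q/N$ and*
$$|R_H(a,b)|\le C\|H\|\times\begin{cases}|a|^{q/2}|b|^{q/2}&\text{if }q\le4,\\ |a|^{q-2}|b|^2+|a|^2|b|^{q-2}&\text{if }q\ge3.\end{cases}\tag{4.2}$$
*Moreover,*
$$\mathcal LM_2^{q/2}\le-\tfrac q3M_2^{q/2}+CN^{-1/4}M_q.\tag{4.3}$$

*Proof.* These are Taylor expansions, which use that $\mu$ and $\delta$ are centred. Details are in Section S1. ∎

**Proposition 4.3.** *In (b) and (c), $H$ is as in Definition 4.1.*

*(a) If $\Sigma(0)=I$ and $v\le N^{1/4}$, then*
$$e^{5v/6}\,\mathbb EM_{5/2}(v)\le e^{-v/50}M_{5/2}(0)+C,$$
$$\mathbb E\sup_{w\le v}\|e^{\alpha w}\Sigma(w)-I\|^{5/4}\le CN^{-1/4}\big(M_{5/2}(0)+v\big).$$

*(b) Suppose that $\Sigma(0)=I$ and that $M_{5/2}(0)$ is bounded in $N$. For every $A$ there is $\eta>0$ such that, for $|q-3|\le\eta$ and $v\le A\ln N$,*
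$$\mathbb EM_q(v)\le CN^{1/4}e^{-qv/3},\qquad \mathbb EM_2(v)^{q/2}\le Ce^{-qv/3},\qquad \mathbb E|S_H(v)|\le C\|H\|e^{-qv/3}.$$

*(c) Under (A), for $q>3$ and $v\le5\ln N$,*
$$\mathbb EM_q(v)\le Ce^{v\Phi(q)},\qquad \mathbb E|S_H(v)|\le C\|H\|e^{v\Phi(q)-cv}.$$

*Proof.* For $q\le4$, (4.2) gives $|Q_H(\mu)|\le C\|H\|M_2^{q/2}$. Take $H=|y|^q$, and put $m=e^{qv/3}\mathbb EM_q$ and $n=e^{qv/3}\mathbb EM_2^{q/2}$. Then
$$m'\le(\Psi(q)+C_1/N)m+C_1n,\qquad n'\le C_1N^{-1/4}m.\tag{4.4}$$

(a) Here $\Psi(\frac52)=-\frac1{42}$ and $m(0)\le CN^{1/4}$. The function $h=n+50C_1N^{-1/4}m$ satisfies $h(0)\le C$ and $h'\le CN^{-1/4}h$. Hence $n\le C$, and the first bound follows from (4.4).

A jump of $\Sigma$ has norm at most $C(|y_i|^2+|y_j|^2)/N$. By the Burkholder–Davis–Gundy inequality, the second expectation is at most $CN^{-1/4}\int_0^vm$.

(b) Choose $\eta\le0.05$ with $A\Psi(3+\eta)\le0.01$. Since $\max_i|y_i(0)|\le CN^{2/5}$, we have $m(0)\le CN^{0.22}$. The function $h=n+N^{-0.22}m$ satisfies $h'\le(\Psi(3+\eta)+CN^{-0.03})h$. Hence $m\le CN^{0.23}$, and then $n\le C$ by (4.4). The bound on $S_H$ follows from Proposition 4.2.

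(c) Now put $m=e^{-v\Phi(q)}\mathbb EM_q$ and $n=e^{-v\Phi(q)}\mathbb EM_2^{q/2}$, and let $m^*(v)=\max(1,\sup_{w\le v}m(w))$. By (4.3), $n'\le-\Psi(q)n+CN^{-1/4}m$. As $\Psi(q)>0$ and $v\le5\ln N$, this gives $n\le Ce^{-cv}m^*$. The second bound in (4.2) and Hölder's inequality give
$$e^{-v\Phi(q)}\mathbb E|S_H|\le C\|H\|\big(m^{1-2/q}n^{2/q}+m/N\big)\le C\|H\|e^{-cv}m^*.$$
For $H=|y|^q$ this says $m'\le Ce^{-cv}m^*$. Gronwall's lemma shows that $m^*$ is bounded. ∎

Let $\nu_v$ be the solution, started from $\nu$, of the kinetic equation
$$\partial_v\hat\nu_v(\xi)=2\int_0^1\hat\nu_v(u\xi)\,\hat\nu_v((1-u)\xi)\,du-2\hat\nu_v(\xi).\tag{4.5}$$
It is the law obtained by placing independent samples of $\nu$ at the leaves of a rate $2$ Yule tree of age $v$ and taking a uniform convex combination at each node. In particular it is centred and supported in $\operatorname{conv}\operatorname{supp}\nu$.

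Let $\nu_*$ be the Student law with $\hat\nu_*(\xi)=(1+|\xi|)e^{-|\xi|}$. It is isotropic with covariance $I$, and its marginals have density $\frac2\pi(1+y^2)^{-2}$. Substitution shows that $\hat\nu_*(e^{-v/3}\xi)$ solves (4.5), as in [1].

**Proposition 4.4.** *The following weak convergences hold in probability.*

*(a) Under (A), $\mu_v\to\nu_v$ for each fixed $v$.*

*(b) Suppose that $\Sigma(0)=I$, that $M_{5/2}(0)$ is bounded, and that $v\to\infty$ with $v=O(\ln N)$. Then the empirical measure $\tilde\mu_v$ of the points $e^{v/3}y_i(v)$ converges to $\nu_*$.*

*Proof.* On a bounded time interval, the empirical characteristic function follows (4.5) up to an error $O(N^{-1/2})$. For (b) we apply this to a long final interval, over which (4.5) contracts towards its self-similar solution. Details are in Section S2. ∎

Let $\sigma_*$ be the isotropic measure on the unit sphere with $\int|\omega_1|^3\sigma_*(d\omega)=4/\pi$. In polar coordinates $y=\lambda\omega$, we have $\Lambda_*=\lambda^{-4}d\lambda\,\sigma_*(d\omega)$.

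**Proposition 4.5.** *If $H$ is homogeneous of degree $3$, then $12\,Q_H(\nu_*)=\int H\,d\sigma_*$.*

*Proof.* Both sides are linear in $H$ and invariant under the orthogonal group, so both are multiples of the spherical mean of $H$. For $H=|y_1|^3$, Section S3 gives $Q_H(\nu_*)=\frac1{3\pi}$. ∎

## 5. The outliers

When a distant agent at $y$ meets a typical agent, the two land close to $Uy$ and $Vy$. This suggests the following branching process. It starts from one particle at $1$, and a particle at $\beta$ is replaced at rate $2$ by two particles at $U\beta$ and $V\beta$. At time $s$, the sum over its particles satisfies $\mathbb E\sum\beta^z=e^{s\Phi(z)}$. Let $B_s$ be its largest position, and put
$$\mathcal I(p)=p\Phi'(p)-\Phi(p)=\frac{2(p^2-2p-1)}{(p+1)^2}.$$
This function is positive for $p>1+\sqrt2$. On $[3,\infty)$ it increases from $\frac14$ to $2$.

**Proposition 5.1.** *For $p\ge3$, the limit $\theta_p=\lim_{s\to\infty}e^{-s\Phi(p)}\,\mathbb EB_s^p$ exists and lies in $(0,1]$.*

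*Proof.* Write $B_s^p=\sum\beta^p\mathbf 1\{\beta=B_s\}$ and sum over lines of descent. A line with branch points of ages $w_1<\dots<w_n\le s$ and factors $a_1,\dots,a_n$ has weight $e^{-2s}\prod_m4a_m^p\,da_m\,dw_m$. Therefore
$$e^{-s\Phi(p)}\mathbb EB_s^p=\mathbb P\big(V_nB^{(n)}_{w_n}<a_1\cdots a_n\text{ whenever }w_n\le s\big).$$
On the right, $(w_n)$ is a Poisson process of rate $\frac4{p+1}$, the $a_n$ have density $(p+1)a^p$ on $[0,1]$, the $V_n$ are uniform, and the $B^{(n)}$ are copies of $B$. All are independent. This probability decreases with $s$, so the limit exists.

Almost surely $w_n^{-1}\ln(a_1\cdots a_n)\to\Phi'(p)$. Given all the $w_n$ and $a_n$, the conditions are independent and each has positive probability. By Markov's inequality, the $n$-th fails with probability at most
$$(a_1\cdots a_n)^{-p}e^{w_n\Phi(p)}=e^{-w_n(\mathcal I(p)+o(1))}.$$
These bounds are summable, so $\theta_p>0$. ∎

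We next count distant agents in the finite system. For $f\in C_c^\infty(\mathbb R^D\setminus\{0\})$, let
$$Z(f,v,\rho)=\sum_if(y_i(v)/\rho),\qquad H_z(y)=\int_0^\infty f(\lambda y)\lambda^{-z-1}d\lambda.$$
The function $H_z$ is homogeneous of degree $z$ and analytic in $z$. For $z=q+iu$, the norm $\|H_z\|$ decays faster than any power of $|u|$.

Let $P_wf(y)=\mathbb E\sum f(\beta y)$, the sum being over the branching process at time $w$. Mellin inversion gives $P_wf=\frac1{2\pi}\int e^{w\Phi(z)}H_z\,du$. Apply Dynkin's formula to the process $w\mapsto\sum_iP_{v-w}f(y_i(w)/\rho)$. It shows that $Z(f,v,\rho)$ equals the compensated sum of the jumps of this process, plus
$$Z^\circ(f,v,\rho)=Z^{\rm in}+\frac N{2\pi}\int_0^v\!\!\int e^{(v-w)\Phi(z)}\rho^{-z}S_{H_z}(w)\,du\,dw,\tag{5.1}$$
where
$$Z^{\rm in}=\sum_iP_vf(y_i(0)/\rho)=\frac N{2\pi}\int e^{v\Phi(z)}\rho^{-z}\mu_0(H_z)\,du.\tag{5.2}$$
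In particular $\mathbb EZ=\mathbb EZ^\circ$.

**Proposition 5.2.** *Let $(X_u)$ be random variables with $\mathbb E|X_u|\le C(1+|u|)^{-2}$, and put*
$$J^q_{w,\ell}X=\frac1{2\pi}\int e^{w(\Phi(q+iu)-\Phi(q))-i\ell u}X_u\,du.$$
*Then $\mathbb E|J^q_{w,\ell}X|\le C(1+w)^{-1/2}$.*

*Suppose also that $w\to\infty$, $q\to p$, $(\ell-w\Phi'(q))/\sqrt w\to b$, and that $X_{u/\sqrt w}$ tends in $L^1$ to a constant $X_*$ for each $u$. Then, in $L^1$,*
$$\sqrt{2\pi w\Phi''(p)}\;J^q_{w,\ell}X\to e^{-b^2/(2\Phi''(p))}X_*.$$

*Proof.* We have $\Re\Phi(q+iu)-\Phi(q)\le-c\min(u^2,1)$. This gives the bound and makes the range $|u|>1$ negligible. On the remaining range, substitute $u/\sqrt w$ for $u$, expand $\Phi$ to second order, and use dominated convergence. ∎

The ratio $\Phi(q)/q$ is strictly increasing for $q\ge\frac52$, because $\mathcal I>0$ there. For each $p\ge3$ we can therefore fix $\kappa\in(0,1)$ such that
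$$\tfrac65\Phi\big(\tfrac56(p\pm\kappa)\big)<\Phi(p).\tag{5.3}$$
Put $\chi(x)=\min(x^{p-\kappa},x^{p+\kappa})$.

**Theorem 5.3.** *Suppose that $M_2(0)$ is bounded, $t\to\infty$, $t=O(\ln N)$, $re^{t/3}\to\infty$, and $3\le p_N\to p$. Let $\Lambda=\lambda^{-p-1}d\lambda\,\sigma(d\omega)$, with $\sigma$ a finite measure on the sphere. Assume the following.*

- *(R1) For each fixed $f$ and $s\ge0$, $Z^\circ(f,t-s,r)\to e^{-s\Phi(p)}\Lambda(f)$ in $L^1$.*
- *(R2) For $0\le w\le t$, $\mathbb E\sum_i\chi(|y_i(t-w)|/r)\le C(1+w)e^{-w\Phi(p_N)}$.*
- *(R3) For $v\le t$, the variable $Y_v=Nr^{-p_N}e^{(t-v)\Phi(p_N)}M_{p_N}(v)$ satisfies $\mathbb EY_v\le CN^{1/4}$.*

*Then $r^{-1}(K(t)-x_\infty)\Rightarrow\operatorname{Hull}(\theta_p\Lambda)$.*

*Proof.* Let $\gamma:\mathbb R^D\to[0,\infty)$ be convex and positively homogeneous of degree one. Put $G_N=\max_i\gamma(x_i(t)-x_\infty)/r$. It suffices to prove
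$$\mathbb P(G_N\le1)\to\exp\big(-\theta_p\Lambda\{\gamma>1\}\big).\tag{5.4}$$
Indeed, the choice $\gamma(y)=|y|/a$ gives tightness, by Blaschke's selection theorem. The choices $\gamma(y)=\max_j(e_j\cdot y)_+/a_j$ identify the finite-dimensional laws of the support function.

*Step 1: the last $s$ units of time.* Fix $s$. At time $t-s$, mark the agents with $\gamma(y_i)>r/2$. Afterwards, mark every agent who meets a marked one. By convexity, unmarked agents stay in the set $\{x:\gamma(x-\bar x(t-s))\le r/2\}$.

By (R2), the number of initially marked agents is tight, and so are their positions divided by $r$. The number of interactions involving marked agents during $[t-s,t]$ is then tight too.

In each such interaction the partner is chosen uniformly. By (4.1) and the maximal inequality for $e^{\alpha v}M_2(v)$, the mean square distance of the agents from $\bar x(t-s)$ is $O_{\mathbb P}(e^{-2t/3})=o_{\mathbb P}(r^2)$ throughout the interval. So, with probability tending to one, every partner is unmarked and lies within $o(r)$ of $\bar x(t-s)$.

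The marked families can thus be coupled with independent copies of the branching process, up to displacements $o_{\mathbb P}(r)$. Using (4.1) once more, we obtain
$$\max\big(\tfrac12,G_N\big)=\max\Big(\tfrac12,\ \max_i\gamma\big(y_i(t-s)/r\big)B_s^{(i)}\Big)+o_{\mathbb P}(1).\tag{5.5}$$
Put $F(y)=\mathbb P(\gamma(y)B_s>1)$ and $F_i=F(y_i(t-s)/r)$. The inner maximum in (5.5) is at most $1$ with probability $\mathbb E\prod_i(1-F_i)$.

*Step 2: smoothing.* The function $F$ is bounded and lower semicontinuous. It vanishes near the origin and is continuous off the $\Lambda$-null set $\{\gamma=1\}$. By homogeneity and Proposition 5.1,
$$e^{-s\Phi(p)}\Lambda(F)=e^{-s\Phi(p)}\,\mathbb EB_s^p\;\Lambda\{\gamma>1\}\xrightarrow[s\to\infty]{}\theta_p\Lambda\{\gamma>1\}.\tag{5.6}$$
By (R1), the mean measure of the points $y_i(t-s)/r$ converges vaguely to $e^{-s\Phi(p)}\Lambda$. By (R2), no mass escapes to infinity. Hence, for a test function $0\le f\le F$,
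$$\mathbb E\Big|\sum_iF_i-Z(f,t-s,r)\Big|\to e^{-s\Phi(p)}\Lambda(F-f).$$
For each $s$, a suitable choice of $f$ makes this limit as small as we wish.

*Step 3: concentration.* Put $g_v(y)=P_{t-s-v}f(y/r)$ and $w=t-v\ge s$. Markov's inequality gives $F\le\gamma^qe^{s\Phi(q)}$ for every $q>0$. Thus $g_v(y)\le(\gamma(y)/r)^qe^{w\Phi(q)}$. Taking $q=\frac56(p\pm\kappa)$ and using (5.3), we get
$$g_v(y)^{6/5}\le Ce^{w(\Phi(p_N)-c)}\chi(|y|/r).\tag{5.7}$$
The constants do not depend on $s$ or $f$. The same bound holds for $F(y/r)^{6/5}$ with $w=s$.

Split each jump of $\sum_ig_v(y_i)$ into the part due to the pair update and the part due to the shift $\delta$. Accordingly, write $Z-Z^\circ=\mathcal M_1+\mathcal M_2$.

The updated points have norm at most $\max(|y_i|,|y_j|)$, and $\chi$ is increasing. The Burkholder–Davis–Gundy inequality, (5.7) and (R2) therefore give
$$\mathbb E|\mathcal M_1|^{6/5}\le C\int_s^\infty(1+w)e^{-cw}dw.\tag{5.8}$$

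For $\mathcal M_2$ we let the constants depend on $s$ and $f$. The Mellin formula gives
$$|\nabla g_v(y)|\le Cr^{-p_N}e^{(t-v)\Phi(p_N)}|y|^{p_N-1}.$$
Since $|\delta|\le M_1$, the shift changes the sum by at most $C|\delta|\,Nr^{-p_N}e^{(t-v)\Phi(p_N)}M_{p_N-1}$. The average of $|\delta|^2$ over an interaction is at most $CM_2/N^2$. So the predictable bracket of $\mathcal M_2$ is at most $CN^{-1}\int_0^tY_v^2\,dv$.

Proposition 4.2 gives $\mathcal LM_q\le CM_q$. By optional stopping and (R3), $\sup_{v\le t}Y_v=O_{\mathbb P}(N^{1/4}\ln N)$. The bracket thus tends to zero in probability, and so does $\mathcal M_2$.

*Step 4: conclusion.* By (R1), (5.6), (5.8) and Step 2, the sum $\sum_iF_i$ tends in probability to $\theta_p\Lambda\{\gamma>1\}$ when $N\to\infty$ and then $s\to\infty$. Also,
$$\mathbb E\Big|\prod_i(1-F_i)-e^{-\sum_iF_i}\Big|\le\mathbb E\sum_iF_i^{6/5}\le C(1+s)e^{-cs}.$$
The same statements hold for $\gamma/a$ with $a$ near $1$, and $\Lambda\{\gamma>a\}$ is continuous in $a$. Hence (5.5) implies (5.4). ∎

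**Remark 5.4.** If $k=O(N\ln N)$, then
$$K(k/N+N^{-1/3})\subset K_k\subset K(k/N-N^{-1/3})$$
with probability tending to one. In each application below, Theorem 5.3 holds at both of these times with asymptotically equal scales. The event in (5.4) is monotone in the hull, so the conclusion holds for $K_k$ too.

If $\sigma$ is not carried by a closed hemisphere, the origin is almost surely interior to $\operatorname{Hull}(\theta_p\Lambda)$. Only finitely many Poisson points lie outside any ball about the origin, so the limit is then a polytope.

## 6. Early and intermediate cases

**Proposition 6.1.** *Under (A), if $\limsup k/(N\ln N)<\frac12$, then $K_k\to\operatorname{conv}\operatorname{supp}\nu$ in probability.*

*Proof.* An open ball meeting $\operatorname{supp}\nu$ initially contains at least $cN$ agents. Each is still untouched with probability $(1-2/N)^k\ge N^{c-1}$. These events are pairwise negatively correlated, since $\frac{(N-2)(N-3)}{N(N-1)}\le(1-\frac2N)^2$. By Chebyshev's inequality, the ball still contains an agent with probability tending to one. Now cover the support by finitely many small balls. ∎

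**Proposition 6.2.** *For $p>3$ there is a finite measure $\sigma_p$ on the sphere such that, for every $H\in C^2$ homogeneous of degree $p$,*
$$\int H\,d\sigma_p=\lim_{v\to\infty}e^{-v\Phi(p)}\nu_v(H)=\nu(H)+\int_0^\infty e^{-w\Phi(p)}Q_H(\nu_w)\,dw.\tag{6.1}$$
*It is not carried by a closed hemisphere.*

*Proof.* Equation (4.5) gives $\partial_v\nu_v(H)=\Phi(p)\nu_v(H)+Q_H(\nu_v)$. Let $N\to\infty$ in Proposition 4.3(c), using Proposition 4.4(a). This shows that the integrand in (6.1) decays exponentially. So the limit exists. It is a positive linear functional of $H$, hence a finite measure.

Let $h(a)=a_+^p$ on $\mathbb R$. Then
$$R_h(a,b)=\int_0^a\!\!\int_0^b\big[h''(u+u')-h''(u)-h''(u')\big]\,du'\,du\ge0,$$
because $h''$ is convex and vanishes at $0$. Therefore $\int(e\cdot\omega)_+^p\,d\sigma_p\ge\int(e\cdot y)_+^p\,d\nu>0$ for every unit vector $e$. ∎

Put $\Lambda_p=\lambda^{-p-1}d\lambda\,\sigma_p(d\omega)$ and $\mathcal K_p=\operatorname{Hull}(\theta_p\Lambda_p)$.

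**Theorem 6.3.** *Assume (A), and let $t=k/N\sim\tau\ln N$ with $\frac12<\tau<4$. Let $p>3$ solve $\mathcal I(p)=1/\tau$. Choose $p_N\to p$ with $t\,\mathcal I(p_N)=\ln N+o(\sqrt{\ln N})$, and set*
$$r=\left(\frac{Ne^{t\Phi(p_N)}}{\sqrt{2\pi t\,\Phi''(p_N)}}\right)^{1/p_N}.$$
*Then $r^{-1}(K_k-x_\infty)\Rightarrow\mathcal K_p$.*

*Proof.* Write $q=p_N$. We have $\ln r=t\Phi'(q)+o(\sqrt t)$ and $\Phi'(q)>-\frac14$, so $re^{t/3}\to\infty$. Proposition 4.3(c) gives $\mathbb EY_v\le C\sqrt t$, which proves (R3).

With $\ell=\ln\rho$, formula (5.1) reads
$$Z^\circ=N\rho^{-q}e^{v\Phi(q)}\Big[J^q_{v,\ell}\,\mu_0(H_z)+\int_0^vJ^q_{v-w,\ell}\big(e^{-w\Phi(q)}S_{H_z}(w)\big)\,dw\Big].$$
By Propositions 4.3(c) and 5.2, the integrand has $L^1$ norm at most $Ce^{-cw}(1+v-w)^{-1/2}$. Hence
$$\mathbb E|Z^\circ(f,v,\rho)|\le CN\rho^{-q}e^{v\Phi(q)}(1+v)^{-1/2}.$$
Take $f\ge\mathbf 1_{\{1\le|y|\le2\}}$, $v=t-w$ and $\rho=2^nr$. Since $t\le(1+w)(1+t-w)$, the right side is at most $C2^{-nq}(1+w)^{1/2}e^{-w\Phi(q)}$. Multiplying by $\chi(2^{n+1})$ and summing over $n\in\mathbb Z$ gives (R2).

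Finally take $v=t-s$ and $\rho=r$. The prefactor equals $e^{-s\Phi(q)}\sqrt{2\pi t\Phi''(q)}$. For fixed $w$ and $z\to p$, Propositions 4.2 and 4.4(a) give $S_{H_z}(w)\to Q_{H_p}(\nu_w)$. This holds in $L^1$ because the opinions are bounded. Likewise $\mu_0(H_z)\to\nu(H_p)$. Proposition 5.2 with $b=0$, dominated convergence in $w$, and (6.1) yield
$$Z^\circ(f,t-s,r)\to e^{-s\Phi(p)}\int H_p\,d\sigma_p=e^{-s\Phi(p)}\Lambda_p(f).$$
This is (R1). Theorem 5.3 and Remark 5.4 complete the proof. ∎

In this phase the hull can remember more of $\nu$ than its covariance. For example, $\tau=\frac{25}{14}$ corresponds to $p=4$, and (6.1) gives
$$\int(e\cdot\omega)^4d\sigma_4=\int(e\cdot y)^4d\nu+3(e^T\Sigma_\nu e)^2.$$
For the uniform law on a square this depends on the direction $e$, so $\mathcal K_4$ is not isotropic.

## 7. Frozen case

For $p>3$ the integral (6.1) is dominated by bounded times, so the dissenters descend from outliers created at the very beginning. At $p=3$ the bulk keeps producing outliers at a steady rate. They need a time close to $4\ln N$ to reach the boundary of the hull.

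Let $\mathcal N$ be the standard normal distribution function, with $\mathcal N(\infty)=1$.

**Proposition 7.1.** *There is an absolute constant $A_1>4$ with the following property. Let $\Sigma(0)=I$, $t=O(\ln N)$, and $(t-4\ln N)/\sqrt{\ln N}\to x\in(-\infty,\infty]$. Suppose that either*

*(i) $M_3(0)$ is bounded, or*

*(ii) $M_{5/2}(0)$ is bounded and $t\ge A_1\ln N$.*

*Then, with $r=N^{1/3}e^{-t/3}$,*
$$r^{-1}(K(t)-x_\infty)\Rightarrow\mathcal N(x/\sqrt{72})^{1/3}\,\mathcal K_*.$$

*Proof.* We apply Theorem 5.3 with $p_N=3$ and $\Lambda=\mathcal N(x/\sqrt{72})\Lambda_*$. Here $\Phi(3)=-1$, $\Psi'(3)=\frac1{12}$ and $\Phi''(3)=\frac18$. Since $Y_v=e^vM_3(v)$, condition (R3) follows from Proposition 4.3(b).

*The source term.* Put $\ell=\ln\rho+v/3$ and $\tilde S_z(v)=e^{zv/3}S_{H_z}(v)$. Replace $w$ by $v-w$ in (5.1). This gives
$$Z^\circ-Z^{\rm in}=Ne^{-3\ell}\int_0^vg(w)\,dw,\qquad g(w)=e^{w\Psi(q)-(q-3)\ell}\,J^q_{w,\ell-w/3}\,\tilde S_z(v-w).$$
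By Cauchy's theorem, $g(w)$ does not depend on $q$. Take $\eta$ from Proposition 4.3(b), and choose $q=3\pm\eta/\sqrt{1+w}$, with the sign of $\ell-w/12$. Proposition 5.2 then gives
$$\mathbb E|g(w)|\le\frac C{\sqrt{1+w}}\exp\Big(-\frac{\eta\,|\ell-w/12|}{\sqrt{1+w}}\Big).\tag{7.1}$$
The integral of the right side over $w\ge0$ is bounded uniformly in $\ell\in\mathbb R$. Consequently, at time $v=t-w$ and scale $\rho=2^nr$,
$$\mathbb E|Z^\circ-Z^{\rm in}|\le C2^{-3n}e^w.\tag{7.2}$$

Now let $v=t-s$ and $\rho=r$, so that $3\ell=\ln N-s$ and $Ne^{-3\ell}=e^s$. By (7.1), the range $|w-4\ln N|>R\sqrt{\ln N}$ contributes arbitrarily little when $R$ is large.

Let $w=4\ln N+x'\sqrt{\ln N}$ with $x'<x$ fixed. Then $v-w\to\infty$. For $z=3+iu\to3$, Propositions 4.2 and 4.3(b) give
$$\tilde S_z(v-w)=Q_{H_z}(\tilde\mu_{v-w})+o_{L^1}(1).$$
The kernel of $Q_{H_z}$ is at most $C|a|^{3/2}|b|^{3/2}$ and converges locally uniformly. The second moment of $\tilde\mu_{v-w}$ is bounded in $L^{(3+\eta)/2}$. Hence Proposition 4.4(b) implies $\tilde S_z(v-w)\to Q_{H_3}(\nu_*)$ in $L^1$.

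Proposition 5.2, with $q=3$ and $b=-x'/24$, now gives
$$\sqrt{\ln N}\,g(w)\to\pi^{-1/2}e^{-x'^2/144}\,Q_{H_3}(\nu_*).$$
Integrate over $x'<x$ and use Proposition 4.5. We obtain, in $L^1$,
$$Z^\circ-Z^{\rm in}\to12\,e^s\,\mathcal N(x/\sqrt{72})\,Q_{H_3}(\nu_*)=e^s\Lambda(f).\tag{7.3}$$

*The initial term.* Again let $v=t-w$ and $\rho=2^nr$. In case (i), formula (5.2) and Proposition 5.2 give
$$|Z^{\rm in}|\le C2^{-3n}e^w(1+t-w)^{-1/2}.$$
In case (ii), take $q=3-\kappa/2$ and $A_1=\max(5,\,2/|\Psi(q)|)$. Since $|f|\le C|y|^q$,
$$|Z^{\rm in}|\le C2^{-nq}e^{-w\Phi(q)}N^{1-q/3}e^{t\Psi(q)}M_q(0)\le C2^{-nq}e^w/N.$$
Here we used $-\Phi(q)\le1$ and $N^{1-q/3}M_q(0)\le CN$.

In both cases $Z^{\rm in}(f,t-s,r)\to0$, so (7.3) proves (R1). Summing these bounds and (7.2) against $\chi(2^{n+1})$ proves (R2). ∎

To reach all later times, we show that any configuration soon satisfies the moment condition in (ii).

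**Proposition 7.2.** *Let $t_1=15\ln N$. For every sequence of initial states with nonsingular covariance, the variables $\frac1N\sum_i|\Sigma(t_1)^{-1/2}y_i(t_1)|^{5/2}$ are tight.*

*Proof.* With probability bounded below, the few agents that dominate the covariance are copied many times within a short interval. After this no single agent dominates, and Proposition 4.3(a) applies. Details are in Section S4. ∎

**Theorem 7.3.** *There is an absolute constant $A_0$ such that, for any initial states with $\Sigma_0$ nonsingular and any $k=k_N\ge A_0N\ln N$,*
$$N^{-1/3}\,\Sigma_k^{-1/2}(K_k-x_\infty)\Rightarrow\mathcal K_*.$$

*Proof.* Take $A_0=A_1+16$. A convergence that holds for every sequence of initial states in a class is uniform over that class. Also, nonsingularity is preserved almost surely, because $U\ne V$. By the Markov property, we may therefore assume that $k=\lceil A_0N\ln N\rceil$.

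Put $t=k/N-t_1$. Condition on the state at time $t_1$, and apply the map $\Sigma(t_1)^{-1/2}$, which commutes with the dynamics. Propositions 7.2 and 7.1(ii), with Remark 5.4, give
$$N^{-1/3}e^{t/3}\,\Sigma(t_1)^{-1/2}(K_k-x_\infty)\Rightarrow\mathcal K_*.$$
It remains to show that $X=e^{-t/3}\Sigma_k^{-1/2}\Sigma(t_1)^{1/2}$ tends to $I$ in probability. Proposition 4.3(a) gives $X^TX\to I$. As a product of two positive definite matrices, $X$ has positive eigenvalues. The only orthogonal matrix whose eigenvalues are all nonnegative is $I$, which proves the claim. ∎

**Theorem 7.4.** *Assume (A). If $(k/N-4\ln N)/\sqrt{\ln N}\to x\in(-\infty,\infty]$ and $k=o(N^{5/4})$, then*
$$N^{-1/3}e^{k/(3N)}(K_k-x_\infty)\Rightarrow\mathcal N(x/\sqrt{72})^{1/3}\;\Sigma_\nu^{1/2}\mathcal K_*.$$

*Proof.* Apply the map $\Sigma_0^{-1/2}$, which converges to $\Sigma_\nu^{-1/2}$. Along subsequences with $k\le A_0N\ln N$, use Proposition 7.1(i) and Remark 5.4. Along the others, $x=\infty$ and Theorem 7.3 applies. In that case the $k$-th interaction occurs at time $k/N+o_{\mathbb P}(1)$, and $k/N=o(N^{1/4})$. Proposition 4.3(a) then gives $e^{2k/(3N)}\Sigma_k\to\Sigma_\nu$ in probability. ∎

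For $D=1$ we have
$$\mathcal K_*=\Big(\frac{2\theta_3}{3\pi}\Big)^{1/3}\big[-E_1^{-1/3},\,E_2^{-1/3}\big],$$
where $E_1,E_2$ are independent standard exponential variables.

In the plane, the hull of a Poisson process with intensity proportional to $|y|^{-2-p}$ has on average
$$p\sqrt\pi\,\frac{\Gamma(p+\frac12)\,\Gamma(\frac p2)^2}{\Gamma(p)\,\Gamma(\frac{p+1}2)^2}$$
sides [14]. So for $D=2$ the polygon $\mathcal K_*$ has $45\pi^2/64\approx6.94$ sides on average.

## 8. The agreement time

**Theorem 8.1.** *Assume (A), and let $L=\ln(1/\varepsilon)$ with $\varepsilon=\varepsilon_N$.*

*(a) Suppose that $L/\ln N\to a\in(0,1)$. Put*
$$t_0=\Big(\sqrt L+\sqrt{\tfrac12(L+\ln N)}\Big)^2,\qquad p_N=1+\sqrt{2+\tfrac{2\ln N}L},\qquad p=1+\sqrt{2+\tfrac2a}.$$
*Then*
$$\frac{T_\varepsilon}N-t_0+\frac{p_N+1}{4(p_N-1)}\ln\frac{4\pi L}{p_N+1}\ \Rightarrow\ \frac{p(p+1)}{2(p-1)}\ln\operatorname{diam}\mathcal K_p.$$

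*(b) Suppose that $(L-\ln N)/\sqrt{\ln N}\to b\in(-\infty,\infty]$ and $L=o(N^{1/4})$. Then*
$$\frac{T_\varepsilon}N-\ln\frac N{\varepsilon^3}\ \Rightarrow\ \ln\mathcal N(b/\sqrt8)+3\ln\operatorname{diam}\big(\Sigma_\nu^{1/2}\mathcal K_*\big).$$

*Proof.* The hulls are nested, so $\{T_\varepsilon\le k\}=\{\operatorname{diam}K_k\le\varepsilon\}$.

(a) We have $p_N+1=2\sqrt{t_0/L}$. Substitution gives
$$t_0\Phi'(p_N)=-L,\qquad t_0\,\mathcal I(p_N)=\ln N,\qquad t_0\Phi''(p_N)=\frac{2L}{p_N+1}.$$
In particular $Ne^{t_0\Phi(p_N)}=\varepsilon^{p_N}$. Fix $\Delta\in\mathbb R$ and take
$$k=\Big\lfloor N\Big(t_0-\frac1{2|\Phi(p_N)|}\ln\frac{4\pi L}{p_N+1}+\Delta\Big)\Big\rfloor.$$
Theorem 6.3 applies with this $p_N$, and its scale satisfies $r/\varepsilon\to e^{\Delta\Phi(p)/p}$. Since $|\Phi(p)|=2(p-1)/(p+1)$, the distribution functions converge at every continuity point of the stated limit.

(b) Take $k=\lfloor N(\ln N+3L+\Delta)\rfloor$. Theorem 7.4 applies with $x=3b$, and $N^{1/3}e^{-k/(3N)}\sim\varepsilon e^{-\Delta/3}$. ∎

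**Corollary 8.2.** *Assume (A). Suppose that $\ln(1/\varepsilon)/\ln N\to a\in[0,\infty)$ and $\limsup\varepsilon<\operatorname{diam}\operatorname{supp}\nu$. Then $T_\varepsilon/(N\ln N)$ converges in $L^1$ to*
$$\tau(a)=\begin{cases}\big(\sqrt a+\sqrt{(1+a)/2}\big)^2&\text{if }a\le1,\\ 1+3a&\text{if }a\ge1.\end{cases}$$

*Proof.* For $a\notin\{0,1\}$, convergence in probability follows from Theorem 8.1. The time $T_\varepsilon$ is monotone in $\varepsilon$ and $\tau$ is continuous. This gives the case $a=1$ and the upper bound for $a=0$. Proposition 6.1 gives the lower bound for $a=0$.

Finally, $(\operatorname{diam}K_k)^2\le2N\operatorname{tr}\Sigma_k$. As in [11], it follows that $\mathbb P(T_\varepsilon>k)\le CN\varepsilon^{-2}e^{-2k/(3N)}$. This gives uniform integrability. ∎

The bound (2.1) corresponds to the constant $\frac32+3a$. It is too large by a factor of three at $a=0$, and by an additive $\frac12$ for $a\ge1$. At fixed $\varepsilon$, the derivative of $t_0$ with respect to $\ln N$ is $\frac{p_N+1}{2(p_N-1)}$. This equals $1$ at $\varepsilon=1/N$ and decreases slowly to $\frac12$, which is consistent with the fitted value $0.89$ in [11].

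## 9. Open problems

For fixed $\varepsilon$ we have found only the leading term of $T_\varepsilon$. A limit law would require a version of Theorem 6.3 with $p_N\to\infty$. At the other extreme, Theorem 7.3 gives the affine shape of the hull at all late times, but we have determined its size only for $k=o(N^{5/4})$.

We know no closed form for $\theta_3$. We also expect the number of vertices of $K_k$ to converge in law, which does not follow from Hausdorff convergence alone.

## 10. Conclusion

For the initial states considered here, the hull of the opinions passes through three phases. Until $\frac12N\ln N$ interactions it is held in place by agents who have met nobody. Until $4N\ln N$ it is spanned by descendants of early outliers, and it approaches a Poisson polytope that depends on the initial law. After that it is spanned by outliers produced by the self-similar bulk, and its affine shape has a universal law. The change between the last two phases is the transition of the agreement time at $\varepsilon=1/N$.

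## References

[1] A. Baldassarri, U. Marini Bettolo Marconi, A. Puglisi, *Influence of correlations on the velocity statistics of scalar granular gases*, Europhys. Lett. 58 (2002).

[2] F. Bassetti, L. Ladelli, *Self-similar solutions in one-dimensional kinetic models: a probabilistic view*, Ann. Appl. Probab. 22 (2012).

[3] E. Ben-Naim, P. L. Krapivsky, *Multiscaling in inelastic collisions*, Phys. Rev. E 61 (2000).

[4] A. Bovier, L. Hartung, *The extremal process of two-speed branching Brownian motion*, Electron. J. Probab. 19 (2014).

[5] S. Boyd, A. Ghosh, B. Prabhakar, D. Shah, *Randomized gossip algorithms*, IEEE Trans. Inform. Theory 52 (2006).

[6] D. Buraczewski, K. Kolesko, M. Meiners, *Self-similar solutions to kinetic-type evolution equations: beyond the boundary case*, Electron. J. Probab. 26 (2021).

[7] P. Caputo, M. Quattropani, F. Sau, *A universal cutoff phenomenon for mean-field exchange models*, arXiv:2506.12816.

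[8] S. Chatterjee, P. Diaconis, A. Sly, L. Zhang, *A phase transition for repeated averages*, Ann. Probab. 50 (2022).

[9] B. Chauvin, A. Rouault, *KPP equation and supercritical branching Brownian motion in the subcritical speed area. Application to spatial trees*, Probab. Theory Related Fields 80 (1988).

[10] E. Crane, S. Volkov, *Gaussian consensus processes and their Lyapunov exponents*, arXiv:2405.04951.

[11] T. Dagès, A. M. Bruckstein, *Doubly stochastic pairwise interactions for agreement and alignment*, arXiv:2012.13727.

[12] D. Elboim, Y. Peres, R. Peretz, *The edge-averaging process on graphs with random initial opinions*, arXiv:2504.19942.

[13] C. M. Goldie, *Implicit renewal theory and tails of solutions of random equations*, Ann. Appl. Probab. 1 (1991).

[14] Z. Kabluchko, A. Marynych, D. Temesvari, C. Thäle, *Cones generated by random points on half-spheres and convex hulls of Poisson point processes*, Probab. Theory Related Fields 175 (2019).

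[15] R. Lyons, *A simple path to Biggins' martingale convergence for branching random walk*, in Classical and Modern Branching Processes, Springer, 1997.

[16] L. Pareschi, G. Toscani, *Self-similarity and power-like tails in nonconservative kinetic models*, J. Stat. Phys. 124 (2006).

[17] J. Zuo, *Edge-averaging dynamics on finite graphs: moment dependence*, arXiv:2605.08783.

## Supplementary materials

### S1. Proof of Proposition 4.2

The pair update contributes to $\mathcal L\mu(H)$ the average over $i\ne j$ of
$$2\int_0^1H(uy_i+(1-u)y_j)\,du-H(y_i)-H(y_j).$$
Averaging over all $i,j$ instead changes this by $O(\|H\|M_q/N)$. We have $\int_0^1H(ua)\,du=H(a)/(z+1)$. The gradient terms of $R_H$ integrate to zero because $\mu$ is centred. So the average over all $i,j$ equals $\Phi(z)\mu(H)+Q_H(\mu)$.

The shift contributes the average of $\sum_l[H(\tilde y_l-\delta)-H(\tilde y_l)]$. Expand each term to first order in $\delta$.

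- For $l\notin\{i,j\}$, the linear term has mean zero over $(U,V)$.
- For $l\in\{i,j\}$, the linear term is at most $C\|H\|(|y_i|^q+|y_j|^q)/N$.
- Since $|\delta|\le M_1$ and $\sum_l|\tilde y_l|^q\le2NM_q$, the remainders sum to at most $C\|H\|\,|\delta|^2NM_q^{1-2/q}$.

The average of $|\delta|^2$ is at most $CM_2/N^2$. The total contribution of the shift is therefore $O(\|H\|M_q/N)$.

For (4.2), assume by symmetry that $|b|\le|a|$. Taylor's formula at $a$ gives
$$|R_H(a,b)|\le C\|H\|\big(|a|^{q-2}|b|^2+|a||b|^{q-1}\big).$$
Both bounds follow.

For (4.3), let $\Delta$ be the jump of $M_2$. It satisfies $|\Delta|\le M_2$ and $|\Delta|\le C(|y_i|^2+|y_j|^2)/N$. On $[-1,1]$ we have $(1+x)^{q/2}\le1+\frac q2x+Cx^2$. Together with $\mathcal LM_2=-\alpha M_2$, this gives
$$\mathcal LM_2^{q/2}\le-\tfrac q3M_2^{q/2}+CN^{-1}M_2^{q/2-2}M_4.$$
Finally, $M_4\le(NM_2)^{3/4}M_{5/2}$ and $M_2^{q/2-5/4}M_{5/2}\le M_q$. ∎

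### S2. Proof of Proposition 4.4

Let $\varphi_v(\xi)=\frac1N\sum_je^{i\xi\cdot x_j(v)}$. Its drift is the right side of (4.5), evaluated at $\varphi_v$, plus $O(1/N)$. It makes jumps of size at most $4/N$ at rate $N$.

Let $\psi_v$ be a family of characteristic functions solving (4.5), and put $d_v(\xi)=\mathbb E|\varphi_v(\xi)-\psi_v(\xi)|$. Variation of constants gives
$$d_v(\xi)\le e^{-2v}d_0(\xi)+4\int_0^ve^{-2(v-w)}\int_0^1d_w(u\xi)\,du\,dw+CN^{-1/2}.$$
Suppose that $d_0(\xi)\le a|\xi|^{5/2}+b$ on a ball about the origin. Then, on that ball,
$$d_v(\xi)\le a|\xi|^{5/2}e^{v\Phi(5/2)}+(b+CN^{-1/2})e^{4v}.\tag{S.1}$$
Indeed, the right side satisfies the reverse integral inequality, so Gronwall's lemma applies to the positive part of the difference.

For (a), take $\psi_v=\hat\nu_v$, $a=0$ and $b=o(1)$. Recentring has no effect in the limit, by (4.1).

For (b), fix $T$ and restart the system from the points $e^{(v-T)/3}y_i(v-T)$. These points are centred. By Proposition 4.3(a), their moment of order $\frac52$ is bounded in mean, and their covariance tends to $I$ in $L^1$. Take $\psi_w(\xi)=\hat\nu_*(e^{-w/3}\xi)$. Taylor's formula allows $a=C$, independently of $T$, and $b=o(1)$ on any fixed ball.

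Apply (S.1) at time $T$ and frequency $e^{T/3}\xi$, and recentre using (4.1). This gives
$$\limsup_N\mathbb E\big|\hat{\tilde\mu}_v(\xi)-\hat\nu_*(\xi)\big|\le C|\xi|^{5/2}e^{-T/42}.$$
Now let $T\to\infty$. ∎

### S3. The integral in Proposition 4.5

For $H(a)=|a|^3$ on $\mathbb R$, direct integration gives
$$2\int_0^1R_H(ua,(1-u)b)\,du=\frac{ab\,(a|a|-b|b|)}{2(a-b)}-\frac{ab\,(|a|+|b|)}2=\frac{a^2b^2}{|a|+|b|}\,\mathbf 1_{\{ab<0\}}.$$
Hence $Q_{|y_1|^3}(\nu_*)=8\mathcal J/\pi^2$, where
$$\mathcal J=\int_0^\infty\!\!\int_0^\infty\frac{a^2b^2\,da\,db}{(a+b)(1+a^2)^2(1+b^2)^2}.$$
Substitute $a=\tan s$ and $b=\tan t$. Averaging with the image under $(s,t)\mapsto(\frac\pi2-s,\frac\pi2-t)$ gives
$$\mathcal J=\frac18\int_0^{\pi/2}\!\!\int_0^{\pi/2}\frac{\sin2s\,\sin2t\,\cos(s-t)}{\sin(s+t)}\,ds\,dt.$$
Put $u=s+t$ and $w=s-t$, so that $\sin2s\sin2t=\sin^2u-\sin^2w$. The integral of $(\sin^2u-\sin^2w)\cos w$ over $|w|\le\min(u,\pi-u)$ is $\frac43\sin^3u$. Therefore
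$$\mathcal J=\frac1{12}\int_0^\pi\sin^2u\,du=\frac\pi{24},\qquad Q_{|y_1|^3}(\nu_*)=\frac1{3\pi}.\qquad∎$$

### S4. Proof of Proposition 7.2

Fix $\eta\in(0,1)$. Call a state *spread* if $\max_i|\Sigma^{-1/2}y_i|\le2\eta\sqrt N$. We first find $h,c>0$ such that, from any nonsingular state and for large $N$, the state at time $h$ is spread with probability at least $c$.

Choose affine coordinates in which the initial opinions $z_i$ satisfy $\sum_iz_i=0$ and $\sum_iz_iz_i^T=I$. The set $\mathcal B=\{i:|z_i|>\eta\}$ has at most $D/\eta^2$ elements. At most $D\sqrt N$ agents have $|z_j|>N^{-1/4}$.

Let $n=\lceil\eta^{-2}\rceil$ and $\eta'>0$. Consider the event that, during $[0,h]$:

- each $i\in\mathcal B$ interacts exactly $n$ times;
- the $n|\mathcal B|$ partners are distinct, start with $|z_j|\le N^{-1/4}$, and have no other interaction;
- after each interaction of an agent $i\in\mathcal B$, both participants lie within $\eta'$ of the initial point $z_i$.

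This event involves a bounded number of agents, each interacting at rate $2$. It restricts each relevant $U$ and $V$ to an interval of fixed length. Its probability is therefore at least some $c(\eta,\eta',h)>0$.

Condition on this event and on the identities of the partners. The remaining agents interact only among themselves, so they stay in the ball of radius $\eta$. For $h\le1$, their sum $\sum zz^T$ changes by at most $Ch$ in mean, with $C$ depending only on $D$. The sum of their positions is a martingale whose increment has variance at most $Ch$. In particular, the mean opinion at time $h$ is $O_{\mathbb P}(1/N)$.

Choose $h$ small and then $\eta'$ small. For large $N$, with conditional probability at least $\frac12$, the mean opinion is at most $\eta'$ in norm and
$$N\Sigma(h)\succeq\tfrac12I+n\sum_{i\in\mathcal B}z_iz_i^T.$$
The map $(N\Sigma(h))^{-1/2}$ then has norm at most $\sqrt2$. It sends each $z_i$ with $i\in\mathcal B$ to a vector of norm at most $n^{-1/2}\le\eta$. Every opinion lies within $\eta$ of the origin or within $\eta'$ of such a $z_i$. So the state is spread.

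Repeating the attempt, we find that the first multiple $\zeta$ of $h$ at which the state is spread satisfies $\zeta\le\ln N$ with probability tending to one. Normalise the covariance to $I$ at time $\zeta$. Then $M_{5/2}(\zeta)\le D\sqrt{2\eta}\,N^{1/4}$.

Apply Proposition 4.3(a) over the remaining time $v=t_1-\zeta\in[14\ln N,15\ln N]$. Conditionally on the past up to $\zeta$, it gives
$$e^{5v/6}\,\mathbb EM_{5/2}(t_1)\le C,\qquad \mathbb P\big(\|e^{\alpha v}\Sigma(t_1)-I\|>\tfrac12\big)\le C\sqrt\eta+o(1),$$
with $C$ independent of $\eta$. Since $\eta$ is arbitrary, the claimed tightness follows. ∎
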